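# The Price of Misalignment in Canonical Correlation Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

Canonical correlation analysis (CCA) needs paired samples, but two images of one scene are paired only up to an unknown motion field. One may spread each pairing over a search window, as in Sahbi's alignment-agnostic CCA, or one may try to register the images first. This raises two questions: how much accuracy must be lost, and when does registration help?

We answer both for Gaussian features and Lipschitz motion. Suppose there are $N$ patches, the drift is at most $R$, and the squared canonical correlations sum to $t$. The minimax squared error of CCA is then of order $\min\{1,\min(R,\ell_*)^2/(Nt)\}$, where $\log\ell_*$ is of order $1/(t\log(1/t))$. The best registration accuracy is of order $\min(R,\ell_*)$, however large the images are. Below this length, a flat search window is optimal. Above it, a polynomial-time pairing rule based on spatial context achieves the parametric rate under arbitrary drift. We also determine the corresponding lengths for sequences and volumes.

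## 1 Introduction

Many learning problems involve two views whose correspondence is only approximate. Two satellite images of a site differ by georeferencing drift and parallax, two scans of an organ by a deformation, and two recordings of a gesture by a time warp. Parts of one view may have no counterpart in the other. Learning how the views are related requires their correspondence, and finding the correspondence requires knowing how they are related. This circle is hardest to break when the views are weakly correlated.

CCA [1] is the basic tool for relating two views, and its minimax theory for paired data is well developed [2]. For misaligned sequences, canonical time warping [3] alternates between CCA and alignment. For images, Sahbi [4] proposed alignment-agnostic (AA) CCA. It replaces exact pairs by a matrix of soft pairings, and it rewards pairs whose spatial neighbors are also correlated. Recent work studies spatially weighted CCA [5], unpaired CCA [6], and the matching of rotated high-dimensional point clouds [7]. Cramér–Rao bounds are known for registration under parametric motion [8]. To our knowledge, none of these works determines the accuracy that CCA or registration can reach under nonrigid motion.

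The closest mathematical results concern the detection of a path with elevated mean $\mu$ in an $n\times n$ table of independent noise. Arias-Castro, Candès, Helgason and Zeitouni [9], and Chatterjee and Zeitouni [10], showed that detection is possible for $\mu\gg(\log n)^{-1/2}$ and impossible for $\mu\ll1/(\log n\sqrt{\log\log n})$. An alignment of two sequences is a path of this kind in the table of candidate pairs. An alignment of two images is a surface in a four-dimensional table. Moreover, the entries of our table are dependent, and our goal is estimation.

In this paper, we show that misalignment on a $d$-dimensional grid reduces the effective sample size from $N$ to $N/\min(R,\ell_*)^d$. Here $\log\ell_*$ is of order

$$
\xi(t)=\begin{cases}1/t&d=1\ \text{(sequences)},\\ 1/\big(t\log(1/t)\big)&d=2\ \text{(images)},\\ t^{-2/d}&d\ge3\ \text{(volumes)}.\end{cases}\tag{1}
$$

The same length limits the accuracy of every registration method. Under unrestricted drift, CCA needs $e^{\Theta(\xi(t))}$ samples, against order $1/t$ for aligned data.

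Our estimator iterates the context term of [4] across scales. The iteration of a quadratic statistic comes from [10], which builds on [11]. We combine it with local affine approximation in the spirit of Dorronsoro [12], and with a neighborhood check of a kind familiar in image matching [13]. This check looks in one direction only, which turns the estimation error into a martingale. The lower bound uses multiscale priors and intersection counts, as in [9], [14], together with local nondeterminism [15]. We draw the deformation as the gradient of a nearly quadratic potential, so that cyclical monotonicity [16] removes the effect of dependence between candidate pairs.

Section 2 gives the model, the estimators and the main theorem. Section 3 discusses consequences and limitations, and Section 4 concludes. The longer proofs are in the appendices.

## 2 Canonical Correlation Analysis on Misaligned Data

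Let $\Lambda=\{1,\dots,n\}^d$, with $n$ a power of two, and let $N=n^d$. The reference image consists of features $u_y\in\mathbb R^{d_u}$ and the test image of features $v_x\in\mathbb R^{d_v}$, for $x,y\in\Lambda$. We write $|\cdot|$ for the largest absolute entry of a vector or matrix, and $\|\cdot\|$ for the Euclidean or Frobenius norm.

We fix $d$, $d_u\ge2$, $d_v$, a fraction $p\in(0,1)$ and a Lipschitz constant $\kappa\in(0,1/4]$. Positive constants $c,C$ depend only on these parameters and may change from line to line.

### 2.1 Standard CCA and alignment errors

An *alignment* is a one-to-one set of pairs $M\subset\Lambda\times\Lambda$. It is *admissible* if it has at least $pN$ pairs and there is a motion field $h$ such that, for all $(x,y),(x',y')\in M$,

$$
|y-x|\le R,\qquad |y-x-h(x)|\le\tfrac12,\qquad |h(x)-h(x')|\le\kappa|x-x'|.
$$

Unmatched sites represent changes and occlusions.

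All features are jointly Gaussian and centered, and each has identity covariance. We assume $\mathbb E\,v_xu_y^\top=\Sigma$ for $(x,y)\in M$, and all other cross-covariances vanish. The singular values of $\Sigma$ are the canonical correlations, and its singular vectors are the canonical directions. Both $M$ and $\Sigma$ are unknown, except that $\|\Sigma\|^2\ge t$. We write $\mathbb P_0$ for the law under which all features are independent.

The directions depend only on $\Sigma/\|\Sigma\|$, so we define

$$
\mathcal R_{\rm cca}=\inf_{\hat\Sigma}\ \sup_{M,\Sigma}\ \mathbb E\big\|\hat\Sigma-\Sigma/\|\Sigma\|\big\|^2 .
$$

If $M$ were known, standard CCA would achieve $O(1/(Nt))$.

A registration estimator $\hat y:\Lambda\to\mathbb Z^d$ has *accuracy* $\varrho$ if, for every admissible $M$ and every $\Sigma$, with probability at least $2/3$, at least half of the pairs of $M$ satisfy $|\hat y(x)-y|\le\varrho$. Let $\mathcal R_{\rm reg}$ be the infimum of the achievable accuracies.

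### 2.2 Alignment-agnostic CCA

Given a pairing matrix $\mathbf D$, the correlation criterion of [4] is maximized by the singular vectors of

$$
\mathbf K=\sum_{x,y}\mathbf D_{xy}\,v_xu_y^\top .
$$

We take $\hat\Sigma=\mathbf K/\|\mathbf K\|$, or any unit-norm matrix if $\mathbf K=0$. For every $z>0$,

$$
\big\|\hat\Sigma-\Sigma/\|\Sigma\|\big\|\le \frac{2\|\mathbf K-z\Sigma\|}{z\sqrt t}.\tag{2}
$$

**Proposition 1.** The flat window $\mathbf D_{xy}=\mathbb 1_{\{|x-y|\le R\}}$ has risk at most $CR^d/(Nt)$ for $R\ge1$.

*Proof.* We have $\mathbb E\mathbf K=(\#M)\Sigma$. Each entry of $\mathbf K$ is a quadratic form in a Gaussian vector whose covariance has operator norm at most 2. Its variance is therefore at most $C\|\mathbf D\|^2\le CNR^d$. Apply (2) with $z=\#M$. $\square$

### 2.3 Context-based pairing

For large drift, we learn $\mathbf D$ from the data. Let $J$ be a large integer and put

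$$
\ell=2^J,\qquad G_J=\sum_{m=1}^J(J/m)^{d/2}.
$$

Thus $G_J$ is of order $J$, $J\log J$ or $J^{d/2}$, for $d=1$, $d=2$ or $d\ge3$.

**Scales.** Let $k=2^r\in(J/40,J/20]$, let $\lambda$ be a large integer constant, and put

$$b_i=2^{\lambda i},\qquad \delta_m=\sqrt{(1+|m|)/J}.$$

For $1\le i\le r$ we define a set $I_i$ of integers. If $d\ge3$, then $I_i=\{\lambda i(i+1)\}$. Otherwise

$$
I_i=\{-\mu_i+2\lambda iq:\ q=1,2,\dots\}\cap(-\infty,-\mu_{i+1}],
$$

where $\mu_i=\lfloor J/(10i)\rfloor$ for $d=1$ and $\mu_i=\lfloor J^{(1+1/i)/3}\rfloor$ for $d=2$. Set

$$
W_i=\sum_{m\in I_i}\delta_m^{-d},\qquad \mathcal W=\prod_{i=1}^rW_i^{2^{r-i}}.
$$

**Context scores.** A *label* is a $d\times d$ matrix with entries in $J^{-1/2}\mathbb Z\cap[-1,1]$. It is a guess for the local gradient of $h$. Fix an integer $j\in[J/4,J/2]$.

A *step of level $i$* from the label $A$ consists of $z,z'\in\mathbb Z^d$ and a label $A'$ such that, for some $m\in I_i$ and $s=2^{j+m}$,

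$$
\frac s{b_i}<|z|\le s,\quad |z'-z|\le\frac{|z|}2,\quad |z'-z-Az|\le b_i\delta_ms,\quad |A'-A|\le\frac{b_i}{\sqrt J}.\tag{3}
$$

Its weight is $(\delta_ms)^{-d}$. Choose one coordinate in each view. Let $T_0(x,y,A)$ be the product of these coordinates of $v_x$ and $u_y$, and zero outside $\Lambda\times\Lambda$. Define

$$
T_i(x,y,A)=T_{i-1}(x,y,A)\sum_{\text{steps of level }i}(\delta_ms)^{-d}\,T_{i-1}(x+z,y+z',A').\tag{4}
$$

The first round has the form of the context term in [4]. Let $\beta\ge76(d+1)$ be a large constant. Set the *flag* $f_0(x,y)$ to 1 if $|T_r(x,y,A)|\ge\ell^\beta\sqrt{\mathcal W}$ for some $j$, some label and some choice of coordinates, and to 0 otherwise.

**Proposition 2.** There are constants $\lambda,\beta,C_1,J_1$ such that the following hold whenever $J\ge J_1$, $\ell\le n$ and $tG_J\ge C_1$.

(a) The flag $f_0(x,y)$ depends only on test sites within $\ell$ of $x$ and reference sites within $\ell$ of $y$. Moreover, $\mathbb P_0(f_0(x,y)=1)\le\ell^{-\beta}$.

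(b) For every admissible $M$, all but $pN/8$ of its pairs are flagged with probability at least $\ell^{-1/2}$.

*Proof.* See Appendix A.

**One-sided confirmation.** When $n$ is much larger than $\ell$, most flags may be false. Selecting pairs by their own features would also bias $\mathbf K$. The next step deals with both problems.

Let $\ell_\nu=\ell^{(\nu+1)^2}$, let $\bar\nu$ be the largest index with $\ell_{\bar\nu}\le n$, and let $e_1$ be the first coordinate vector. For $1\le\nu\le\bar\nu$, define

$$
g_\nu(x,y)=\max\Big\{f_{\nu-1}(x+se_1,y+z'):\ 100\ell_{\nu-1}\le s\le\tfrac{\ell_\nu}2,\ \ |z'-se_1|\le\tfrac s4+1\Big\},
$$

with $s$ and $z'$ integral, and put $f_\nu=f_{\nu-1}g_\nu$. The pairing matrix is

$$
\mathbf D_{xy}=g_1(x,y)\cdots g_{\bar\nu}(x,y).\tag{5}
$$

The factor $f_0$ is omitted, so a pair is selected by its context alone.

**Proposition 3.** Assume the conditions of Proposition 2 and $\ell^4\le n$. Then AA CCA with the matrix (5) has risk at most $C\ell^{10d}/(Nt)$. The same matrix yields a registration with accuracy $5\ell^4$.

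*Proof.* See Appendix B.

### 2.4 Optimality

The next bound applies to all estimators, with no limit on computation.

**Proposition 4.** There are constants $c_1,J_0$ with the following property. Let $J\ge J_0$, $\ell=2^J\le n$, $tG_J\le c_1$ and $w=\lfloor\ell/\sqrt J\rfloor\le R/8$. Then

$$
\mathcal R_{\rm cca}\ge c\min\Big\{1,\frac{w^d}{Nt}\Big\},\qquad \mathcal R_{\rm reg}\ge\frac w8 .
$$

*Proof.* See Appendix C.

**Theorem.** There are constants $c,C,t_0>0$ with the following property. For $1\le R\le n$ and $0<t\le t_0$, put

$$R_-=\min\{R,e^{c\xi(t)}\},\qquad R_+=\min\{R,e^{C\xi(t)}\}.$$

Then

$$
c\min\Big\{1,\frac{R_-^d}{Nt}\Big\}\ \le\ \mathcal R_{\rm cca}\ \le\ C\min\Big\{1,\frac{R_+^d}{Nt}\Big\}.
$$

If $n\ge e^{\xi(t)}$, then also

$$\lfloor cR_-\rfloor\le\mathcal R_{\rm reg}\le R_+.$$

The upper bounds are attained with a number of arithmetic operations polynomial in $N$.

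*Proof.* By (1), the least $J\ge J_1$ with $tG_J\ge C_1$ is $O(\xi(t))$. Choose $C$ so that $\ell^{10}\le e^{C\xi(t)}$. If $R\le e^{C\xi(t)}$, use Proposition 1 and $\hat y(x)=x$. Otherwise $\ell^4\le n$, and Proposition 3 applies. The loss of either estimator is always at most 4.

For the lower bounds, choose $c_2\le1/2$ so that $2^J\le e^{2c_2\xi(t)}$ implies $tG_J\le c_1$. Take the largest $J\ge J_0$ with $2^J\le\min\{n,e^{2c_2\xi(t)}\}$ and $8w\le R$. By maximality, either $w\ge cR$, or $w\ge e^{c_2\xi(t)}$, or $\ell=n<e^{\xi(t)}$. In the last case $Nt/w^d\le CtJ^{d/2}\le C$. In each case Proposition 4 gives the claim.

If no such $J$ exists and $t_0$ is small, then $R$ is bounded. The registration bound is void for small $c$. The CCA bound follows from the two-point argument of Appendix C, Step 4, applied to the identity alignment. For that alignment the Kullback–Leibler divergence per pair is at most $Ct\|a-a'\|^2$. $\square$

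## 3 Discussion

**Moderate drift:** for images with $R\le\exp(c/(t\log(1/t)))$, the risk is $\min\{1,R^2/(Nt)\}$ up to constant factors. The flat window of AA CCA is minimax optimal, and no registration step can improve its order. The lower bound uses rank-one matrices, so it also holds for the leading canonical direction.

**Unrestricted drift:** for images with $R=n$, the transition occurs at $t$ of order $1/(\log n\log\log n)$. Below a small multiple of this value, the risk is bounded away from zero. For each $\gamma>0$, it is at most $N^{-1+\gamma}$ above a large multiple. For fixed $t$, it is $O(1/N)$.

**Change detection:** consider deciding whether a region of side $n$, with $R=n$, has changed entirely (law $\mathbb P_0$) or is an admissible deformation of the reference. If $2^{J_0}\le n\le e^{c\xi(t)}$, Appendix C shows that the two worst-case error probabilities sum to at least $7/8$. If $n\ge e^{C\xi(t)}$, declaring a change when $\mathbf D=0$ has error $O(1/\ell)$, by (9) and (11).

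**Limitations:** the constants in the two exponents do not match, and the upper one depends on the feature dimensions. Sites within an image are assumed independent, and a lower bound $t$ must be known. Proposition 4 uses a positive, though arbitrarily small, fraction of unmatched sites. The constants in (4) and (5) were chosen for the proofs, and we report no experiments.

## 4 Conclusion

One length, exponential in $\xi(t)$, governs both CCA and registration under unknown Lipschitz motion. Below it, soft pairing over a window is optimal. Above it, spatial context makes the error bounds independent of the drift. The exact constant in the exponent remains open, as do the cases of growing feature dimension and spatially correlated features.

## Appendix A (proof of Proposition 2)

Let $E$ be the set of matched test sites, and let $y(x)$ be the partner of $x\in E$. Set $h=0$ at distance at least $4n$ from $\Lambda$, and extend each coordinate of $h$ by McShane's formula. Then $h$ is $\frac14$-Lipschitz on $\mathbb R^d$ and $\int\|\nabla h\|^2\le CN$.

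We choose $\lambda$ in Step 3, then $\beta$, then $C_1$ and $J_1$. Listing $I_1,\dots,I_r$ in order gives an increasing sequence in $[-J/10,J/10]$. Each element of $I_i$ exceeds its predecessor by at least $2\lambda i$ and is at most $2\lambda i^2$. All radii $s$ lie in $[\ell^{0.15},\ell^{0.6}]$, and $b_i\le J^\lambda$. In particular $\delta_ms\ge1$ and $s/b_i\ge4$.

We also have $W_i\ge cG_J\,i^{-d-2}$. This is immediate for $d\ge3$. For $d=1$, the set $I_i$ has at least $cJ/i^3$ elements and $\delta_m\le1$. For $d=2$, comparison with an integral gives

$$
\frac{W_i}J\ge\frac{\log J}{6\lambda i^2(i+1)}-O(J^{-1/3}),
$$

which suffices because $i\le\log_2J$. Since $\sum_i2^{r-i}=k-1$ and $\sum_ii2^{r-i}\le2k$, we obtain

$$
\mathcal W\ge(cG_J)^{k-1},\qquad \prod_ib_i^{2^{r-i}}\le C^k.\tag{6}
$$

**Step 1: false flags.** Expand (4) into *configurations*. Each consists of $k$ pairs joined by $2^{r-i}$ steps of each level $i$, and its weight is the product of the step weights.

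Let $s_i$ be the largest radius at level $i$. The sites of a level-$(i-1)$ configuration lie within $3s_{i-1}$ of its root in each image. A level-$i$ step has $|z|,|z'|>b_is_{i-1}/2\ge16s_{i-1}$. So, in each image, the distance between the two halves of a configuration exceeds their diameters. All sites are therefore distinct, and the set of sites determines its recursive splitting into halves. Since $3s_r\le\ell$, this also proves locality.

Given the root label and the two sets of sites, a configuration is determined by its other labels and by which half contains the root at each split. There are at most $4^k\prod_i(3b_i)^{d^22^{r-i}}\le C^k$ possibilities. The squared weights of the level-$i$ steps from one label sum to at most

$$
\sum_{m\in I_i}(3s)^d(3b_i\delta_ms)^d(3b_i)^{d^2}(\delta_ms)^{-2d}\le C^iW_i .
$$

Distinct monomials are orthonormal under $\mathbb P_0$. Cauchy–Schwarz gives $\mathbb E_0T_r^2\le C^k\mathcal W$. Now $C^k\le\ell^{C}$, and the flag involves $J^{O(1)}$ scores. Chebyshev's inequality proves (a) for large $\beta$.

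**Step 2: affine approximation.** Let $A_j$ be the Gaussian smoothing of $\nabla h$ with Fourier multiplier $e^{-4^j\|\eta\|^2}$. For $|z|\le s=2^{j+m}$, define

$$
\Delta_{j,m}(x,z)=\frac{|h(x+z)-h(x)-A_j(x)z|}{\delta_ms}+\sqrt J\,|A_j(x+z)-A_j(x)|.
$$

We claim that, with $C$ independent of $\lambda$ and $m_+=\max(m,0)$,

$$
\operatorname*{avg}_{J/4\le j\le J/2}\ \max_{|z|\le2^{j+m}}\ \frac1N\sum_{x\in\Lambda}\Delta_{j,m}(x,z)^2\le C(1+m_+).\tag{7}
$$

Since $A_j$ is $C2^{-j}$-Lipschitz, moving $x$ within a unit cube changes $\Delta_{j,m}$ by at most $C\sqrt J(s^{-1}+2^{-j})\le1$. We may thus replace the sum by an integral and use Plancherel's identity. With $\omega=2^j\|\eta\|$, the two multipliers satisfy

$$
\frac{|e^{iz\cdot\eta}-1-i(z\cdot\eta)e^{-\omega^2}|}{s\|\eta\|}\le C\min\big\{1,\ 2^m\omega+\omega^2,\ (2^m\omega)^{-1}+e^{-\omega^2}\big\},
$$

$$
|e^{iz\cdot\eta}-1|\,e^{-\omega^2}\le C\min\{1,2^m\omega\}\,e^{-\omega^2}.
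$$

As $j$ varies, $\omega$ runs through a geometric progression of ratio 2. The squares of the right-hand sides sum over $j$ to at most $C(1+|m|)$ and $C(1+m_+)$, respectively. Using $\delta_m^2=(1+|m|)/J$ and $\int\|\nabla h\|^2\le CN$ gives (7).

**Step 3: most sites have enough context.** Put $\pi_i(z)=(\delta_ms)^{-d}/W_i$ on each of the disjoint annuli $s/b_i<|z|\le s$, $m\in I_i$. Call $(x,z)$ *bent* if $\Delta_{j,m}(x,z)>b_i/2$, and let

$$\epsilon_i=\frac1N\sum_{x\in\Lambda}\pi_i\{z:(x,z)\text{ is bent}\}.$$

By (7) and Markov's inequality, the average of $\epsilon_i$ over $j$ is at most $C\lambda i^2b_i^{-2}$. We can therefore fix $j$ such that $\sum_i\sqrt{\epsilon_i}\le C\sqrt\lambda\sum_i i2^{-\lambda i}$.

Let $E_0=E$ and

$$
E_i=\big\{x\in E_{i-1}:\ \pi_i\{z:\ x+z\in E_{i-1},\ (x,z)\text{ is not bent}\}\ge1/b_i\big\}.
$$

Suppose that $F=E_{i-1}\setminus E_i$ has $\vartheta N$ elements. Partition $\Lambda$ into cubes of side $s$. By Cauchy–Schwarz, at least $\vartheta^2Ns^d$ ordered pairs of points of $F$ share a cube. At most $N(3s/b_i)^d$ of them are within distance $s/b_i$. Summing over $m\in I_i$ gives

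$$
\vartheta^2-\frac{3^d}{b_i}\le\frac1N\sum_{x\in F}\pi_i\{z:x+z\in F\}\le\frac1{b_i}+\epsilon_i .
$$

Hence $\#(E\setminus E_r)\le N\sum_i(Cb_i^{-1/2}+\sqrt{\epsilon_i})$, with $C$ independent of $\lambda$. This is at most $pN/8$ for large $\lambda$.

**Step 4: true flags.** Let $\bar A(x)$ be the label nearest to $A_j(x)$. Suppose that $x,x+z\in E$, $\pi_i(z)>0$, and $(x,z)$ is not bent. Then $z'=y(x+z)-y(x)$, $A=\bar A(x)$ and $A'=\bar A(x+z)$ satisfy (3). Indeed, $|z'-z|\le|z|/4+1$, and rounding adds at most $(1+d)\delta_ms$ and $J^{-1/2}$ to the last two quantities in (3).

By induction on the level, for $x\in E_r$ the configurations rooted at $(x,y(x),\bar A(x))$ that consist of true pairs have total weight at least

$$\prod_i(W_i/b_i)^{2^{r-i}}\ge C^{-k}\mathcal W.$$

Some entry $\rho$ of $\Sigma$ has $\rho^2\ge t/(d_ud_v)$. Use the corresponding coordinates. Every monomial has mean $0$ or $\rho^k$, and $k$ is even. By (6),

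$$
\mathbb ET_r\ge(ctG_J)^{k/2}G_J^{-1/2}\sqrt{\mathcal W}\ge2\ell^\beta\sqrt{\mathcal W}
$$

for large $C_1$, because $k>J/40$.

A Gaussian polynomial $T$ of degree at most $2k$ satisfies $\mathbb ET^4\le81^k(\mathbb ET^2)^2$ by hypercontractivity [17]. The Paley–Zygmund inequality gives

$$
\mathbb P\big(|T_r|\ge\tfrac12(\mathbb ET_r^2)^{1/2}\big)\ge\tfrac9{16}81^{-k}\ge\ell^{-1/2}.
$$

Since $(\mathbb ET_r^2)^{1/2}\ge\mathbb ET_r$, this proves (b). $\square$

## Appendix B (proof of Proposition 3)

Let $\varphi(x)=x+h(x)$, with $h$ extended as in Appendix A. This is a bijection of $\mathbb R^d$, and

$$
|\varphi(x+z)-\varphi(x)-z|\le|z|/4.\tag{8}
$$

**Step 1: distant pairs are rarely selected.** By induction, $f_\nu(x,y)$ and $g_\nu(x,y)$ depend only on sites within $\ell_\nu$ of $x$ and $y$. Moreover, $f_{\nu-1}(x,y)$ and $g_\nu(x,y)$ use disjoint sites. With $q_\nu=\max_{x,y}\mathbb P_0(f_\nu(x,y)=1)$, we get

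$$
\mathbb P_0(g_\nu=1)\le\ell_\nu^{d+1}q_{\nu-1},\qquad q_\nu\le\ell_\nu^{d+1}q_{\nu-1}^2 .
$$

Since $\sum_{\nu\ge1}(\nu+1)^22^{-\nu}=11$, it follows that $q_\nu\le\ell^{-2^\nu(\beta-11(d+1))}$. Using $2^{\nu-1}\ge(\nu+1)^2/5$ and $\beta\ge76(d+1)$,

$$
\mathbb P_0(g_\nu=1)\le\ell_\nu^{-12(d+1)}.\tag{9}
$$

Suppose that $\Delta=|y-\varphi(x)|\ge4\ell_1$, and take the largest $\nu\le\bar\nu$ with $4\ell_\nu\le\Delta$. By (8), no two sites used by $g_\nu(x,y)$ are matched to each other. So (9) also holds under the true law. Since $\Delta\le Cn$, maximality gives $\Delta\le C\ell_{\nu+1}\le C\ell_\nu^3$. Thus

$$
\mathbb P(\mathbf D_{xy}=1)\le C\Delta^{-4(d+1)}\qquad(\Delta\ge4\ell_1).\tag{10}
$$

**Step 2: many true pairs are selected.** Let $F_\nu=\{x\in E:f_\nu(x,y(x))=1\}$. Cut each row in direction $e_1$ into segments of length $\ell_\nu/2$. A site of $F_{\nu-1}$ belongs to $F_\nu$ if its segment has another site of $F_{\nu-1}$ at least $100\ell_{\nu-1}$ further on. Each segment therefore loses at most $100\ell_{\nu-1}$ sites. Deterministically,

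$$\#(F_0\setminus F_{\bar\nu})\le200N\sum_{\nu\ge1}\ell_{\nu-1}/\ell_\nu\le CN\ell^{-3}.$$

By Proposition 2, $\mathbb E\,\#F_0\ge3N/\ell$. The flag of a true pair is independent of all but $C\ell^d$ other such flags, so $\operatorname{Var}\#F_0\le CN\ell^d$. Put $Z=\sum_{(x,y)\in M}\mathbf D_{xy}\ge\#F_{\bar\nu}$. Chebyshev's inequality gives

$$
\mathbb P(Z<N/\ell)\le C\ell^{d+2}/N.\tag{11}
$$

**Step 3: the error is a martingale.** The data split into independent *units*, namely the matched pairs and the unmatched sites. Give the unit of a test site $x$ the time $x_1$. Give an unmatched reference site $y$ the time $\varphi^{-1}(y)_1$. The unit of any reference site $y$ then has time within 1 of $\varphi^{-1}(y)_1$. Order the units by time, breaking ties arbitrarily.

Every test site used by $\mathbf D_{xy}$ is later than $x$. Every reference site it uses has the form $y+\zeta$, with $|\zeta-se_1|\le0.27s$ for some $s\ge100\ell$. By (8), the vector $z=\varphi^{-1}(y+\zeta)-\varphi^{-1}(y)$ satisfies

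$$|z-\zeta|\le|\zeta|/3\le0.43s.$$

Hence $z_1\ge0.3s>2$, and this site is later than $y$.

Let $U(x,y)$ be the earlier of the units of $x$ and $y$. We have shown that $\mathbf D_{xy}$ depends only on units later than $U(x,y)$. The matrix

$$
X_{xy}=\mathbf D_{xy}\big(v_xu_y^\top-\mathbb 1_{\{(x,y)\in M\}}\Sigma\big)
$$

is thus a function of $U(x,y)$ and later units, with conditional mean zero given the later units. Terms with different $U(x,y)$ are orthogonal.

Also, $(\mathbb E\|X_{xy}\|^2)^{1/2}\le C\,\mathbb P(\mathbf D_{xy}=1)^{1/4}$. By (8) and (10), these bounds sum to at most $C\ell_1^d$ along any row or column of $\mathbf D$. There are at most $2N$ units, each meeting at most one row and one column. Therefore

$$
\mathbb E\|\mathbf K-Z\Sigma\|^2=\mathbb E\Big\|\sum_{x,y}X_{xy}\Big\|^2\le CN\ell^{8d}.
$$

With (2) and (11), the risk is at most $C\ell^{8d+2}/(Nt)\le C\ell^{10d}/(Nt)$.

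**Step 4: registration.** Partition $\Lambda$ into tiles of side $\ell_1$. In each tile, choose if possible a site $x_0$ with $\mathbf D_{x_0y_0}=1$ for some $y_0$, and set $\hat y(x)=x+y_0-x_0$ on the tile. Elsewhere set $\hat y(x)=x$. If $|y_0-\varphi(x_0)|<4\ell_1$, the error is at most $5\ell_1$ at all matched sites of the tile.

Call a tile *rich* if it contains at least $p\ell_1^d/8$ sites of $E_r$. Rich tiles contain at least three quarters of $E$. A rich tile can fail in three ways:

- It contains fewer than $\ell_1^d/\ell$ sites of $F_0$. As in Step 2, this has probability at most $C\ell^{d+2}/\ell_1^d\le C/\ell$.
- It contains at least that many sites of $F_0$, but none of $F_{\bar\nu}$. By Step 2, this affects at most a fraction $C\ell^{-2}$ of the tiles.
- It contains a selected pair with $|y-\varphi(x)|\ge4\ell_1$. By (10), this has probability at most $C/\ell$.

By Markov's inequality, failed rich tiles cover at most $pN/4$ sites with probability at least $2/3$. $\square$

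## Appendix C (proof of Proposition 4)

**Step 1: a random alignment.** Partition $\Lambda$ into blocks of side $\ell$, and perform the following construction independently in each block.

Let $\psi_{-1},\dots,\psi_J$ be independent centered stationary Gaussian fields on $\mathbb R^d$ with spectral density $(1+\|\eta\|^2)^{-d-6}$. They have $C^2$ paths, and their Cameron–Martin space is the Sobolev space $H^{d+6}$. Let $\theta$ be independent of them and uniform on $\{0,we_1,\dots,7we_1\}$. For small constants $\sigma$ and $\varepsilon\le\kappa$, put

$$
\alpha=\frac\sigma{\sqrt J},\qquad \psi(x)=\alpha\sum_{j=-1}^J4^j\psi_j(2^{-j}x),\qquad h=\nabla\psi+\theta .
$$

Let $\mathcal M$ be the Hardy–Littlewood maximal function of $\|\nabla^2\psi\|$. The pointwise Sobolev inequalities [18] state that, with $z=x'-x$,

$$
\frac{|\nabla\psi(x')-\nabla\psi(x)|}{|z|}+\frac{|\psi(x')-\psi(x)-\nabla\psi(x)\cdot z|}{\|z\|^2}\le C_0\big(\mathcal M(x)+\mathcal M(x')\big).\tag{12}
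$$

Wiener's maximal inequality for stationary fields [19] gives

$$\mathbb P(\mathcal M(x)>s)\le C\,\mathbb E\|\nabla^2\psi(0)\|/s\le C\sigma/s.$$

With probability $\varepsilon$, leave the whole block unmatched. Otherwise, match a site $x$ to a lattice point $y$ when $x$ is at distance at least $8w/\kappa$ from the complement of the block and

$$
\mathcal M(x)\le\frac\varepsilon{4C_0},\qquad |\nabla\psi(x)|\le\frac w4,\qquad |y-x-h(x)|\le\frac12-\varepsilon .
$$

Then $|y-x|\le8w\le R$, and $y$ is in the same block. On matched sites, $h$ is $\kappa$-Lipschitz: within a block by (12), and across blocks because of the margins. Step 2 shows that $M$ is one-to-one.

The coordinates of $\nabla\psi(x)$ are Gaussian with standard deviation of order $\sigma w$. Their fractional parts become uniform as $J\to\infty$. The expected unmatched fraction is thus at most $C(\varepsilon+\sigma/\varepsilon)+o_J(1)$. Choose $\varepsilon$, then $\sigma$, then $J_0$. By Markov's inequality, with probability at least $9/10$, the alignment is admissible and has at least $0.9N$ pairs.

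**Step 2: two alignments form no long cycle.** Let $\Phi(x)=\|x\|^2/2+\psi(x)+\theta\cdot x$. Take two pairs $(x,y),(x',y')\in M$ in one block, and put $z=x'-x\ne0$. Since $z$ is integral, $\|z\|_1\le\|z\|^2$. By (12),

$$
\Phi(x')-\Phi(x)-y\cdot z\ge\tfrac{1-\varepsilon}2\|z\|^2-\big(\tfrac12-\varepsilon\big)\|z\|_1>0 .
$$

Summing around any cyclic list of at least two distinct pairs $(x_i,y_i)$ gives

$$\sum_iy_i\cdot(x_{i+1}-x_i)<0.$$

For two pairs, this shows that $M$ is one-to-one. If a second realization $M'$ contained all the pairs $(x_{i+1},y_i)$, the same argument in reverse order would give the opposite inequality. So the components of the multigraph $M\cup M'$ are paths and doubled edges.

**Step 3: two alignments have few common pairs.** Consider one block and two independent realizations $M,M'$. We prove that

$$
m_q:=\mathbb E\binom{\#(M\cap M')}q\le CJ^{d/2}(CG_J)^{q-1}\qquad(q\ge1),\tag{13}
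$$

and that the same bound holds conditionally on $\theta,\theta'$.

A common pair at $x$ requires $|Y(x)+\theta-\theta'|\le1$, where $Y=\nabla\psi-\nabla\psi'$ has the law of $\sqrt2\nabla\psi$. For a set $S$ of sites of the block and $x\notin S$, let $P_S(x)$ be the supremum of the conditional density of $Y(x)$ given $Y|_S$. This supremum is deterministic. Clearly

$$\sum_xP_\emptyset(x)\le C\ell^d(\alpha\ell)^{-d}\le CJ^{d/2}.$$

Conditioning on one site at a time, (13) follows once we show that

$$
\sum_{x\notin S}P_S(x)\le CG_J\,\#S\qquad(S\ne\emptyset).\tag{14}
$$

Let $x^*$ be a nearest point of $S$ to $x$, and define $j=j(x)$ by $2^j\le|x-x^*|<2^{j+1}$. Let $m=m(x)$ be the largest integer in $[0,\min(j,J-j)]$ such that no $z\in S$ has $2^{j-m}\le|z-x^*|<2^{j+m}$.

*Conditional variance.* We claim that, for every Euclidean unit vector $e$,

$$
\operatorname{Var}\big(e\cdot\nabla\psi(x)\ \big|\ \nabla\psi|_S\big)\ge c\alpha^24^j(1+m).\tag{15}
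$$

This variance is at least $(e\cdot\nabla f(x))^2/\|f\|_{\rm CM}^2$ for any $f$ in the Cameron–Martin space of $\psi$ whose gradient vanishes on $S$. If $f=\sum_i4^i\tilde f_i(2^{-i}\,\cdot)$, then $\|f\|^2_{\rm CM}\le C\alpha^{-2}\sum_i\|\tilde f_i\|^2_{H^{d+6}}$.

Fix a smooth $\chi$ that equals 1 on $[-1,1]^d$ and has compact support in $(-2,2)^d$. If $m\le3$, take

$$f(\zeta)=2^{j-1}\,e\cdot(\zeta-x)\ \chi\big(2^{1-j}(\zeta-x)\big).$$

Its gradient vanishes on $S$, it has $e\cdot\nabla f(x)=2^{j-1}$, and its norm is at most $C/\alpha$.

If $m\ge4$, let $B$ be a symmetric orthogonal matrix with $B(x-x^*)=\|x-x^*\|e$. Take

$$
f(x^*+\zeta)=\tfrac12\zeta^\top B\zeta\ \sum_{i=2}^{m-1}\big[\chi(2^{-j-i}\zeta)-\chi(2^{-j+i}\zeta)\big].
$$

The sum vanishes near each point of $S$ and equals $m-2$ near $x$. Thus $e\cdot\nabla f(x)\ge(m-2)2^j$. The terms have distinct scales, so $\|f\|_{\rm CM}^2\le Cm/\alpha^2$. This proves (15), and hence

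$$
P_S(x)\le CJ^{d/2}\,2^{-dj(x)}(1+m(x))^{-d/2}.\tag{16}
$$

*Counting.* We claim that, for every integer $\mu\ge1$,

$$
\sum_{x:\ m(x)<\mu}2^{-dj(x)}\le C\mu\,\#S.\tag{17}
$$

Each value of $j$ contributes at most $C\#S$. This accounts for the values with $\min(j,J-j)<\mu$.

For the other values, choose nested sets $S_{i+1}\subset S_i\subset S$, $i\in\mathbb Z$, where $S_i$ is maximal among subsets with mutual distances at least $2^i$. Put $V_j=S_{j-\mu-1}\setminus S_{j+\mu+2}$.

If $j(x)=j$ and $m(x)<\mu$, some $z\in S$ has $2^{j-\mu}\le|z-x^*|<2^{j+\mu}$. Let $\tilde x,\tilde z$ be nearest points to $x^*,z$ in $S_{j-\mu-1}$. They are distinct and less than $2^{j+\mu+1}$ apart. So either $\tilde x\in V_j$, or $\tilde z\in V_j$ and $\tilde x$ is the unique point of $S_{j+\mu+2}$ at distance less than $2^{j+\mu+1}$ from $\tilde z$.

There are therefore at most $2\#V_j$ possibilities for $\tilde x$, and $|x-\tilde x|<2^{j+2}$. This value of $j$ contributes at most $C\#V_j$. Since $\sum_j\#V_j\le(2\mu+3)\#S$, we obtain (17).

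Summation by parts with (16) and (17) gives

$$\sum_xP_S(x)\le CJ^{d/2}\,\#S\sum_{\mu=1}^J\mu^{-d/2},$$

which is (14).

**Step 4: estimation.** For a unit vector $a\in\mathbb R^{d_u}$, let $\Sigma_a=\sqrt t\,e_1a^\top$. Let $l_a(v,u)$ be the likelihood ratio of one matched pair against independence. It integrates to 1 in either variable, and Mehler's formula gives

$$\mathbb E_0\,l_al_{a'}=(1-t\,a\cdot a')^{-1}.$$

Let $L_a$ be the likelihood ratio of one block, averaged over the random alignment. In a product over $M$ and $M'$, each path integrates to 1, one endpoint at a time. By Step 2, only the common pairs remain:

$$
\mathbb E_0L_aL_{a'}=1+\sum_{q\ge1}m_q\,\tau(a\cdot a')^q,\qquad \tau(s)=\frac{ts}{1-ts}.\tag{18}
$$

For $a\cdot a'\ge0$, we have $\tau(1)\le2t$ and $0\le\tau(1)-\tau(a\cdot a')\le2t\|a-a'\|^2$. By (13), for small $c_1$,

$$
\mathbb E_0(L_a-L_{a'})^2\le4t\|a-a'\|^2\sum_{q\ge1}q\,m_q(2t)^{q-1}\le CJ^{d/2}\,t\|a-a'\|^2 .
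$$

A block is unmatched with probability at least $\varepsilon$, so $L_{a'}\ge\varepsilon$. The $\chi^2$ divergence between the two block laws therefore obeys the same bound, up to a constant. Summing over the $N/\ell^d$ independent blocks, the Kullback–Leibler divergence is at most

$$CNt\|a-a'\|^2/w^d.$$

Choose $\|a-a'\|^2=c\min\{1,w^d/(Nt)\}$, so that the total variation distance is at most $1/2$. Under one of the two mixtures, any estimator errs by at least $\|a-a'\|/2$ with probability at least $1/4$. Inadmissible alignments have probability at most $1/10$. This proves the bound on $\mathcal R_{\rm cca}$.

**Step 5: registration.** Fix $a$. By (13) and (18), for small $c_1$, the law of a block given its shift $\theta$ is within $1/40$ of $\mathbb P_0$ in total variation. The other blocks are independent of this block and its shift. For any estimator and any site $x$ of the block,

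$$
\mathbb P\big(|\hat y(x)-x-\theta|<w/2\big)\le\tfrac18+\tfrac1{40}=0.15 .
$$

This event occurs whenever $(x,y)\in M$ and $|\hat y(x)-y|\le w/8$. By Markov's inequality, there are $0.45N$ or more such pairs with probability at most $1/3$. An estimator with accuracy $w/8$ would make this probability at least $\frac9{10}\cdot\frac23$, a contradiction. $\square$
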